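# The Multiple-Unicast Capacity of Navigable Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigable small-world networks let any node find any other, but the capacity bounds of Costa and Barros for these networks concern a single session. We determine asymptotically the rate at which all nodes can communicate at once. We consider Kleinberg's navigable model on the ring and on the two-dimensional torus, with $N$ nodes, undirected links of unit capacity, a fixed lattice range and a fixed number $q\ge1$ of shortcuts per node. Under all-to-all or random permutation traffic, the capacity per node is, with high probability, $(2+o(1))q/\ln N$ on the ring and $(4\ln 2+o(1))q/\ln N$ on the torus. The worst permutation halves these values. The upper bounds hold for all network codes, and centrally computed fractional routing attains them. Thus coding gains only a factor $1+o(1)$ for this traffic. Moreover, no network on the same nodes with the same total wire length has asymptotically larger all-to-all capacity.

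## I. Introduction

### A. Navigable Small Worlds

A few random shortcuts give a lattice short paths [2]. Kleinberg [3] showed that greedy forwarding finds short paths when the probability of a shortcut decays as the $d$-th power of its length, where $d$ is the dimension. Networks with this exponent are called *navigable*, and they underlie peer-to-peer designs such as Symphony [4].

Costa and Barros [1] asked how much information small-world networks can carry. They bounded the global minimum cut of several models, including a navigable ring and Kleinberg's grid. They closed by asking how these topologies can be exploited by capacity-attaining network codes, and whether capacity helps to explain why small worlds are so common.

The global minimum cut governs one broadcast session, and it cannot exceed the smallest degree. The long-range structure becomes decisive when every node has its own traffic for distant nodes. This is the *multiple-unicast* problem, and we solve it to first order for the navigable ring and torus under the standard traffic patterns.

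### B. Related Work

Cuts determine the capacity of a single multicast session [6], and the bounds of [1] and its sequel [5] rest on this fact. With many sessions, as in the setting of Gupta and Kumar [7], routing can fall short of the cut bound by a logarithmic factor. This happens on expanders [8]. Li and Li [9] conjectured that in undirected networks coding never improves on routing. The conjecture was recently refuted [10], and Cao [11] showed that the gain can be logarithmic in the number of sessions. A routing analysis alone therefore does not determine even the order of the capacity.

Sharp constants for uniform multicommodity flow are known for the complete graph and the hypercube with random capacities [12], [13]. Less is known for navigable networks. Martel and Nguyen [14] proved that the diameter is $\Theta(\log N)$ and that greedy paths have expected length $\Theta(\log^2N)$. Flaxman [15] showed that these graphs are not expanders.

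The closest results concern random walks on a variant with independent edges. Dyer et al. [16] bounded the mixing time by $O(\log^4N)$ for $d=2$. Baran et al. [17] proved that it is $\Theta(\log N)$ for $d\ge3$. By a theorem of Sinclair [18], the latter result gives an all-to-all throughput of order $1/\log N$ for $d\geq3$, with an unspecified constant. We know of no earlier determination of the order for $d\le2$, or of the constant in any dimension.

Our proof borrows several ideas. Setting aside a sparse class of uniformly distributed shortcuts, and joining two walks through their random matching, is done in [17]. Bounding edge expansion through the vertex expansion of unions of lattice cells is done in [16]. The use of non-backtracking walks, which load all edges equally and have computable entropy, follows [19]. Routing through a random intermediate node is due to Valiant and Brebner [20].

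### C. Our Contributions

The following results hold with high probability on the ring and the two-dimensional torus, for every fixed lattice range $h\geq1$ and every fixed integer $q\ge1$. Set

$$
\lambda^*=\frac{\beta q}{\ln N},\qquad \beta=\begin{cases}2,& d=1,\\ 4\ln2,& d=2.\end{cases}
$$

- *Capacity of Navigable Networks:* Under all-to-all or random permutation traffic, the capacity per node is $(1+o(1))\lambda^*$. Under the worst permutation it is $(\frac12+o(1))\lambda^*$.
- *Routing Attains the Capacity:* Fractional routing achieves all three values. As a consequence, the edge expansion of the network is $(1+o(1))\lambda^*$.
- *Optimal Use of Wire:* No network on the same nodes with the same total wire length has asymptotically larger all-to-all capacity, even with coding. Larger exponents have polynomially small capacity. Smaller exponents use order $\ln N$ times more wire and do not improve the order of the routing throughput.

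Section II defines the model. Section III derives the upper bound and shows that it is tight in a continuum limit. Section IV constructs the flows and proves the main theorem, and Section V lists what remains open. An expansion estimate is proved in the appendix.

## II. Networks and Traffic

Let $d\in\{1,2\}$, $V=\mathbb Z_n^d$ and $N=n^d$. We write $|z|$ for the $\ell_1$ distance from $z$ to $0$, both on $V$ and on the continuous torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. The *length* of an edge $uv$ is $|u-v|$, and $\partial S$ is the set of edges with exactly one end in $S$.

**Definition 1 (Navigable Network).** Fix integers $h,q\ge1$ and a real $r\ge0$. The graph $G$ contains an edge between any two nodes at distance at most $h$. In addition, each node $u$ is the *tail* of $q$ *shortcuts*. Their *heads* $u+Z$ are all drawn independently, with

$$
\Pr(Z=z)=p(z)=\frac{|z|^{-r}}{s}\quad(|z|>h),\qquad s=\sum_{|z|>h}|z|^{-r}.
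$$

Every edge is undirected and has capacity one, shared between its two directions. The network is *navigable* if $r=d$.

We assume $r=d$ except in Corollary 2. For $d=1$ this is the navigable ring of [1], built on the $2h$-connected ring lattice. For $d=2$ it is Kleinberg's network with the boundary wrapped around. We keep parallel shortcuts, but merging them does not affect the main theorem (Remark 1).

**Definition 2 (Capacity).** A *demand* is a nonnegative matrix $D$ on $V\times V$, whose diagonal needs no transmission. The *capacity* $C(D)$ is the supremum of the $\lambda$ for which independent messages of rates $\lambda D(u,v)$ can be sent from $u$ to $v$ simultaneously, with vanishing error probability and arbitrary coding at all nodes. The *routing capacity* $R(D)\le C(D)$ is the largest $\lambda$ for which a fractional multicommodity flow carries $\lambda D$.

We regard a flow as a weighted family of walks. The *load* of an edge is the total weight crossing it, counted with multiplicity.

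**Definition 3 (Traffic Patterns).** We write $C_{\rm all}$ for the capacity of $D\equiv1/N$, $C_{\rm rand}$ for that of a uniformly random permutation matrix independent of $G$, and $C_{\rm worst}$ for the minimum over all permutation matrices. We use the same subscripts for $R$.

Limits are taken as $n\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) means with probability tending to one.

## III. Cut Bounds for Navigable Networks

### A. Preliminaries

We use three known results.

**Theorem 1 (Cut-set bound; see [21]).** For every $S\subset V$,
$$C(D)\sum_{u\in S,\,v\notin S}\big(D(u,v)+D(v,u)\big)$$
is at most the total capacity of $\partial S$.

**Theorem 2 (From [22]).** A demand $D$ can be routed in an undirected network with capacities $c_{uv}$ if and only if $\sum_{\text{edges }uv}c_{uv}\rho(u,v)\ge\sum_{u,v}D(u,v)\rho(u,v)$ for every pseudometric $\rho$ on the nodes.

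**Theorem 3 (From [23, Prop. 1.1]).** Let $a_{ij}\in[0,1]$, let $\sigma$ be a uniform permutation, and let $X=\sum_ia_{i\sigma(i)}$. Then $\Pr(|X-\mathbb EX|\ge t)\le2\exp\big(-t^2/(4\mathbb EX+2t)\big)$.

Write $\|\cdot\|$ for the Frobenius norm. For a uniform permutation $\sigma$ of $k\geq2$ elements, the variance of $\sum_ix_iy_{\sigma(i)}$ is at most $\|x\|^2\|y\|^2/(k-1)$. Let $\Pi$ be the permutation matrix and $\bar\Pi$ its mean. Applying this bound entry by entry gives, for fixed matrices $Y,Y'$,

$$
\mathbb E\|Y(\Pi-\bar\Pi)Y'\|^2\le\frac{\|Y\|^2\|Y'\|^2}{k-1}.\tag{1}
$$

There are $2dt^{d-1}$ nodes at distance $t$ from a given node, for $1\le t<n/2$. Hence $s=(2+o(1))\ln N$, and the shortcut law has the following properties.

- **(P1)** $\Pr(|Z|\le n^x)\to x$ for $0<x<1$. In particular, $|Z|/n\to0$ in probability.
- **(P2)** Any set of $w\ge2$ nodes has $p$-measure $O(\ln w/\ln N)$.
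- **(P3)** $\sum_z|p(z+y)-p(z)|=o(1)$, uniformly over $|y|\le\ln^3N$.
- **(P4)** For fixed $\eta>0$ and large $n$, the complement of any set of at most $\eta N$ nodes has $p$-measure at least $\psi(\eta)/\ln N$, where $\psi(\eta)\to\infty$ as $\eta\to0$.

For (P3), the region $|z|\le\ln^4N$ has measure $o(1)$ under both laws, and outside it their ratio is $1+o(1)$. For (P4), consider the shell $n2^{-j-1}<|z|\le n2^{-j}$ with $j\ge1$. It has $\Omega(2^{-dj}N)$ nodes, each of probability at least $2^{dj}/(Ns)$. A set of $\eta N$ nodes misses at least half of each of the first $\Omega(\ln(1/\eta))$ shells.

### B. The Wire Bound

The *wire length* $W$ of a network on $V$ is the sum over its edges of length times capacity. A standard averaging of cuts turns it into a bound on capacity.

**Lemma 1.** Every network on $V$ satisfies $C(D)\sum_{u,v}D(u,v)|u-v|\le W$. For the navigable network, w.h.p.,

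$$
W=(1+o(1))\,\lambda^*N\,\frac{dn}{4}.\tag{2}
$$

*Proof.* Consider the $dn$ sets obtained by restricting one coordinate to an arc of $\lfloor n/2\rfloor$ consecutive values. Exactly $2|u-v|$ of them separate $u$ from $v$. Summing Theorem 1 over these sets gives the first claim.

Let $g(z)=|z|^{-d}$ on $\mathbb T$. We have $\int|z|=d/4$, while $\int|z|g(z)$ equals $1$ for $d=1$ and $4\ln2$ for $d=2$. In both cases,

$$
\int_{\mathbb T}|z|\,g(z)\,dz=2\beta\int_{\mathbb T}|z|\,dz.\tag{3}
$$

Therefore $\mathbb E|Z|=(1+o(1))(2\beta/s)(dn/4)$. The $qN$ shortcut lengths are independent and at most $n$, and the lattice contributes $O(N)$. Chebyshev's inequality gives (2). ∎

The mean distance between nodes is $(1+o(1))dn/4$, so $C_{\rm all}\le(1+o(1))\lambda^*$. To attain this bound, a flow must fill almost all the wire and waste almost none on detours.

### C. Tightness in the Continuum

We first show that the geometry permits such a flow.

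**Lemma 2.** Let $g_\eta(z)=|z|^{1-d}/\max(|z|,\eta)$ and $c_\eta=\int|z|g_\eta\big/\int|z|$. If $\eta>0$ is small enough, then every bounded measurable $f\ge0$ on $\mathbb T$ with $f(x+y)\le f(x)+f(y)$ satisfies $\int fg_\eta\ge c_\eta\int f$.

*Proof.* We begin on an interval. Let $F$ be bounded, measurable and subadditive on $[0,1]$. Let $\varphi$ be continuous and nonincreasing, with $b=\int_0^1t\varphi(t)\,dt\ge0$. We claim that

$$
\int_0^1F\varphi\ \ge\ bF(1).\tag{4}
$$

Put $\Phi(t)=\int_0^tF$. Integrating $F(t)\le F(x)+F(t-x)$ over $x\in[0,t]$ gives $tF(t)\le2\Phi(t)$. Hence $\Phi(t)/t^2$ is nonincreasing, and $\Phi(t)\ge t^2\Phi(1)$. The function $\varphi$ is a constant plus a nonnegative mixture of indicators of intervals $[0,t]$. Therefore $\int F\varphi\ge2\Phi(1)\int t\varphi\ge bF(1)$, which proves (4).

It suffices to prove the lemma on each orthant of $[-\frac12,\frac12]^d$. Rescale the orthant to $[0,1]^d$, and put $\tilde g(t)=t^{1-d}/\max(t,2\eta)$ and $\tilde c=2^{-d}c_\eta$. We must show that

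$$
\mathcal I(f)=\int_{[0,1]^d}f(x)\big(\tilde g(|x|)-\tilde c\big)\,dx\ge0,
$$

and we know that $\mathcal I(|\cdot|)=0$. For $d=1$ this is (4) with $b=0$.

For $d=2$, define the subadditive function $F(t)=\int_0^1f(t\theta,t(1-\theta))\,d\theta$. The triangle $|x|\le1$ contributes $\int_0^1tF(t)(\tilde g(t)-\tilde c)\,dt$. Parametrize the other triangle by

$$
x=(\theta,1-\theta)+t(1-\theta,\theta),\qquad\theta,t\in[0,1].
$$

Here $|x|=1+t$ and the Jacobian is $1-t$. By subadditivity, the mean of $f(x)$ over $\theta$ is at most $F(1)+F(t)$. Also $\tilde g(1+t)\le1<\tilde c$ for small $\eta$, because $\tilde c\to2\ln2$. Consequently $\mathcal I(f)\ge\int F\varphi-bF(1)$, where

$$
\varphi(t)=\frac1{\max(t,2\eta)}+\frac{1-t}{(1+t)^2}-\tilde c,\qquad b=\int_0^1(1-t)\big(\tilde c-\tilde g(1+t)\big)\,dt\ge0.
$$

Every step is an equality when $f(x)=|x|$, so $b=\int t\varphi$. Since $\varphi$ is nonincreasing, (4) completes the proof. ∎

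We turn this inequality into a finite routing scheme. A *box* is a half-open dyadic cube in $\mathbb T$. An *itinerary* is a sequence $\gamma=(A_0,\dots,A_t)$, with $t\ge1$, of boxes of a common volume $a_\gamma$. A *plan* is a finite set of itineraries with probabilities $\pi_\gamma>0$ such that

$$
\sum_\gamma\frac{\pi_\gamma}{a_\gamma}\mathbf 1_{A_0}=\sum_\gamma\frac{\pi_\gamma}{a_\gamma}\mathbf 1_{A_t}=1.
$$

Its *usage* and its *end-to-end density* are

$$
\mathcal U(x,y)=\sum_\gamma\frac{\pi_\gamma}{a_\gamma^2}\sum_{i=1}^t\mathbf 1_{A_{i-1}}(x)\mathbf 1_{A_i}(y),\qquad
\mathcal E(x,y)=\sum_\gamma\frac{\pi_\gamma}{a_\gamma^2}\mathbf 1_{A_0}(x)\mathbf 1_{A_t}(y).
$$

**Lemma 3.** (a) For every $c\in(0,2\beta)$ there is a plan with $\mathcal E\equiv1$ and $\mathcal U(x,y)\le g(x-y)/c$. (b) For every $\delta>0$ there is a plan with $\mathcal U(x,y)\le\delta g(x-y)$.

*Proof.* (a) Partition $\mathbb T$ into boxes of side $1/m$ and volume $a$, and let $A(x)$ be the box containing $x$. Let $\hat g(A,B)$ be the infimum of $g(x-y)$ over $A\times B$. On the complete graph of boxes, give the edge $AB$ capacity $2a^2\hat g(A,B)$, and give each ordered pair demand $ca^2$.

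We check the condition of Theorem 2. Given a pseudometric $\rho$ on the boxes, let $f(z)=\int\rho(A(x),A(x+z))\,dx$. This function is subadditive, and integrating $f(z)\le f(y)+f(z-y)$ over $y$ gives $f\le2\int f$. The demand side of the condition is $c\int f$. With $g^{(m)}(z)=(|z|+2d/m)^{-d}$, Lemma 2 shows that the capacity side is at least

$$
\int fg^{(m)}\ \ge\ \Big(c_\eta-2\int(g_\eta-g^{(m)})_+\Big)\int f.
$$

By (3), we can choose $\eta$ with $c_\eta>c$. Since $g_\eta$ is integrable, the bracket exceeds $c$ for large $m$.

So the demand can be routed. Average the flow with its reversal, so that each direction of an edge uses at most half of its capacity. Take its paths as itineraries, with $\pi_\gamma$ equal to the path weight divided by $c$. Finally, add each itinerary $(A,A)$ with probability $a^2$. This has usage $1$ on $A\times A$, where $g\ge c$ if $m$ is large.

(b) Choose $j$ uniformly from $\{1,\dots,j_0\}$, choose a uniform box $A$ of side $2^{-j}$, and use the itinerary $(A,A)$. If $x$ and $y$ share such a box, then $2^{dj}\le d^dg(x-y)$. Summing the geometric series gives $\mathcal U\le8g/j_0$. ∎

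## IV. The Capacity of Navigable Networks

A plan moves traffic between large regions, using only a fraction $O(1/\ln N)$ of the shortcuts. It does not deliver traffic to individual nodes. To spread over $N$ destinations, the traffic of each source must also acquire $\ln N$ nats of entropy, and the remaining edges have to supply it.

We construct a walk that respects the lattice capacity and gains more than $\beta$ nats per shortcut. At rate $\lambda^*$ it therefore needs fewer than $\lambda^*N\ln N/\beta=qN$ units of shortcut capacity, which is the amount available. We run the walk in short rounds, during which it meets almost no cycles, and separate the rounds by random matchings.

### A. Trunks and Stages

Fix $c\in(0,2\beta)$ and a large integer $J$, and put $\lambda=qc/s$. Then $\lambda=(c/(2\beta)+o(1))\lambda^*$. By Lemma 3 we can fix $J$ plans whose usages sum to at most $g/c$, the last of which has $\mathcal E\equiv1$. We say that node $u$ lies in box $A$ if $u/n\in A$.

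To each hop $(A,B)=(A_{i-1},A_i)$ of each itinerary $\gamma$ of each plan, associate a separate *bundle* of intensity $\omega=c\pi_\gamma/a_\gamma^2$. Let

$$
t_u(v)=\frac1{Ns}\sum_{\text{bundles}}\omega\,\mathbf 1_A(u)\mathbf 1_B(v).
$$

The bound on usage says that $t_u(v)\le p(v-u)$ whenever $|v-u|>h$.

Generate each shortcut with tail $u$ as follows. For each bundle with $u\in A$ and each $v\in B$, with probability $\omega/(Ns)$ the shortcut is a *trunk* of that bundle with head $v$. With the remaining probability, which is $1-O(1/\ln N)$, it is *ordinary*. Its head then has the law $p_u(v)$ proportional to $(p(v-u)-t_u(v))_+$. In particular,

$$
p_u(v)\le(1+o(1))\,p(v-u).\tag{5}
$$

We draw a *default head* from $p_u$ in advance for every shortcut, and use it if the shortcut is ordinary.

This procedure departs from Definition 1 only because a trunk can have length at most $h$. The total variation error is $O(1/(Ns))$ per shortcut, and hence $o(1)$ for the whole graph. We may therefore use either description.

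Let $\mathcal F$ record the default heads, the assignment of shortcuts to bundles, and the heads of each bundle listed in a uniformly random order. The heads of a bundle are independent and uniform in $B$. So, given $\mathcal F$, the bijections between tails and heads are uniform and independent across bundles.

A *row* is a line of $V$ in the first coordinate direction, and *row edges* join its consecutive nodes. Let $w=\lceil(\ln N)^{3/4}\rceil$. In each row, choose $\lfloor n/w\rfloor$ disjoint *segments* of $w$ consecutive nodes. Their total number is $\nu=(1-o(1))N/w$. The ends of trunks are called *terminals*, and a segment containing a terminal is *reserved*.

A *stage* is a nonnegative $\nu\times\nu$ matrix $X$ whose row and column sums are at most one. Its *loss* is $1-\nu^{-1}\sum_{I,I'}X(I,I')$. A flow *realizes* $X$ if it carries $\lambda wX(I,I')$ from segment $I$ to segment $I'$, for all $I,I'$. We need three elementary facts.

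- Multiplying a nonnegative matrix by a stage, on either side, does not increase its largest entry.
- A product of stages is a stage, and its loss is at most the sum of their losses. This follows from $xy\ge x+y-1$ on $[0,1]^2$, applied to column and row sums.
- Flows realizing $X$ and $Y$ give a flow realizing $XY$. Its load is at most the sum of their loads, plus $\lambda w=o(1)$ on row edges.

For the last fact, join each walk of weight $x$ ending in a segment to each walk of weight $y$ starting there. Connect them along the segment, and give the result weight $xy/(\lambda w)$.

### B. Flows Through the Trunks

Consider a bundle of an itinerary with probability $\pi$ and box volume $a$. Put $\kappa=\lambda w\pi/a$, which has order $w/\ln N$. Each segment inside the source box contains on average $(1+o(1))\kappa$ tails of the bundle, and the same holds for heads in the target box. W.h.p., the bundle has $k=(1+o(1))\kappa a\nu=\Theta(N/\ln N)$ trunks.

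Most segments contain no terminal. The next lemma connects the terminals evenly to almost all segments of their box.

**Lemma 4.** W.h.p. the following holds for each bundle. Let $z_1,\dots,z_k$ be its list of tails, or of heads, and let $A$ be their box. There is a nonnegative $k\times\nu$ matrix $U$, determined by $\mathcal F$ and supported on segments inside $A$, with row sums at most $1$, column sums at most $\kappa$, and total $(1-o(1))k$.

The amounts $U(i,I)$ can be sent from $z_i$ to $I$, for all lists at once. The load is at most $1$ on row edges of reserved segments, at most $1/w$ on ordinary shortcuts, and zero elsewhere.

*Proof.* All segments in this proof lie inside $A$. Let $\alpha(I',I)$ be the fraction of the nodes of $I'$ whose first shortcut has its default head in $I$, and let $B_I=\sum_{I'}\alpha(I',I)$.

By (5), $\mathbb EB_I\le1+o(1)$ and $\operatorname{Var}B_I=O(1/w)$. By (P1), the average of $\mathbb EB_I$ over $I$ is $1-o(1)$, since these segments cover all but $o(N)$ nodes of $A$. Hence $\sum_I\mathbb E|B_I-1|=o(\nu)$. By (P2), $\mathbb E\alpha(I',I)=o(1/w)$, and so

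$$
\sum_{I'}\mathbb E\,\alpha(I',I)^2\le\sum_{I'}\Big(\frac{\mathbb E\alpha(I',I)}{w}+\big(\mathbb E\alpha(I',I)\big)^2\Big)=O(1/w).
$$

Set $U_0(i,I)=\alpha(I',I)$ if $z_i\in I'$, and use a zero row if $z_i$ lies in no segment inside $A$. Condition on the default heads. The column sum $S_I$ of $U_0$ is then a sum of independent contributions, one from each shortcut. Its mean is $(1+o(1))\kappa B_I$, and its variance is $O\big(\kappa\sum_{I'}\alpha(I',I)^2\big)$. Since $\kappa w\to\infty$, we have $\sqrt{\kappa/w}=o(\kappa)$. Therefore

$$
\sum_I\mathbb E|S_I-\kappa|=o(\kappa\nu).
$$

Now set to zero the row of every terminal that shares its segment with another terminal of any bundle. The expected number of such rows is $O(\kappa^2\nu)=o(\kappa\nu)$. In each remaining row, remove the contribution of the node $z_i$ itself, which is at most $1/w$. Scale down the columns whose sums exceed $\kappa$. By Markov's inequality, the resulting matrix $U$ has the required total w.h.p.

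To obtain the flow, $z_i$ sends at most $1/w$ to every other node of its segment. That node forwards it over its first shortcut, which is ordinary because the segment has no other terminal. Each segment serves at most one terminal, so the load bounds follow. ∎

**Lemma 5.** For $\mathcal F$ in an event of high probability, plan $j$ yields a stage $X_j=\bar X_j+\Delta_j$ of loss $o(1)$. Both summands depend only on $\mathcal F$ and the bijections of that plan, and the following hold.

(a) The entries of $\bar X_j$ lie in $[0,(\max\mathcal E_j+o(1))/\nu]$, where $\mathcal E_j$ is the end-to-end density of the plan.

(b) For fixed matrices $Y,Y'$, we have $\mathbb E\big[\|Y\Delta_jY'\|^2\mid\mathcal F\big]\le N^{-1+o(1)}\|Y\|^2\|Y'\|^2$.

(c) The $J$ stages can be realized together with load at most $1+o(1)$ on trunks and on row edges of reserved segments, and $o(1)$ elsewhere.

*Proof.* For a bundle, let $U,U'$ be the matrices of Lemma 4 for its tails and heads, and let $\Pi$ be its bijection. Put $H=\kappa^{-1}U^{\mathsf T}\Pi U'$. The row and column sums of $H$ are at most one. By $xy\ge x+y-1$, its total is $(1-o(1))a\nu$. The flows of Lemma 4, joined across the trunks, carry $\kappa H$ and put load at most one on each trunk.

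Let $H_{\gamma,i}$ be this matrix for hop $i$ of $\gamma$, and define

$$
X_j=\sum_\gamma\frac{\pi_\gamma}{a_\gamma}\,H_{\gamma,1}\cdots H_{\gamma,t}.
$$

Each box of $\gamma$ contains $(1+o(1))a_\gamma\nu$ segments. The same inequality therefore shows that each product has total $(1-o(1))a_\gamma\nu$. By the definition of a plan, $X_j$ is a stage of loss $o(1)$. Concatenating the hops as in Section IV-A, with $\kappa$ in place of $\lambda w$, proves (c).

Obtain $\bar X_j$ by replacing $\Pi$ with $\bar\Pi$ in the first hop of every itinerary. The first factor then has entries at most $\kappa/k=(1+o(1))/(a_\gamma\nu)$. So does the whole product, which is supported on $A_0\times A_t$. This proves (a).

The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence $\kappa^{-1/2}U$, $\kappa^{-1/2}U'$ and all the $H_{\gamma,i}$ are contractions. Condition on the later hops and apply (1) to each of the boundedly many terms of $\Delta_j$. Since $k=N^{1-o(1)}$, this proves (b). ∎

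### C. Flows Through the Ordinary Shortcuts

The walk alternates between moving along a segment and crossing a shortcut. We measure its moves by the number of shortcut ends they pass. This keeps the loads balanced even though the node degrees vary.

**Lemma 6.** There are an integer $L$ and a symmetric law $\mu$ on $\{\pm1,\dots,\pm L\}$, of entropy greater than $1.02\beta$ nats, with the following property. For every $M\ge2L$ there is a symmetric stochastic $M\times M$ matrix $Q$ with zero diagonal such that

$$
Q(i,j)=\mu(j-i)\ \text{ for }L<i\le M-L,\qquad\sum_{i\le t<j}Q(j,i)\le d\ \text{ for every }t.\tag{6}
$$

*Proof.* Let $\xi$ have a uniform sign, and let $|\xi|$ be geometric on $\{1,2,\dots\}$ with mean $2d$. The entropy of $\xi$ is $\ln2+2d\ln(2d)-(2d-1)\ln(2d-1)$. For $d=1$ and $d=2$, respectively, this equals

$$
\ln8>2.07>1.02\cdot2,\qquad\qquad\ln\frac{512}{27}>2.94>1.02\cdot4\ln2.
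$$

On the event $|\xi|>L-2d$, replace $|\xi|$ by its conditional mean, which is $L$. The mean of $|\xi|$ is unchanged, and for large $L$ the entropy still exceeds $1.02\beta$. From now on $\xi$ has this law, which we call $\mu$.

Start with the matrix $\mu(j-i)$. Row $i\le L$ lacks the mass $\tau_i=\Pr(\xi\le-i)$. These deficits satisfy $\tau_i\le\frac12$ and $\sum_i\tau_i=d$. Divide a circle of circumference $d$ into arcs of lengths $\tau_1,\dots,\tau_L$. Add to entry $(i,j)$ the measure of the points of arc $i$ whose antipode lies in arc $j$. This correction is symmetric and fills the deficits. Its diagonal is zero because no arc exceeds a semicircle. Make the mirror correction in the last $L$ rows.

If $t\le M-L$, row $j>t$ puts mass at most $\Pr(\xi\le t-j)$ on $\{1,\dots,t\}$. These probabilities sum to at most $d$. The remaining values of $t$ follow by symmetry. ∎

**Lemma 7.** If $J$ is large enough, then w.h.p. there is a stage $P$, determined by $\mathcal F$, with loss at most $3/J^2+o(1)$ and $\|P\|^2\le N^{1-1/J}$. It is realized with load at most $0.991/J$ on ordinary shortcuts, at most $0.991d/J$ on row edges of unreserved segments, and zero elsewhere.

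*Proof.* *Ports.* Call a shortcut *long* if its length exceeds $n^{0.01}$, and put $\bar M=1.98qw$. By (P1), the number $M_I$ of ends of long shortcuts in a segment $I$ has mean $(1+o(1))\bar M$. Its variance is $O(w)$. So w.h.p.

$$
\sum_I|M_I-\bar M|=o(N).\tag{7}
$$

In particular, any $o(\nu)$ segments contain $o(N)$ such ends.

Discard the long shortcuts that have an end in a reserved segment or outside all segments. Only ordinary shortcuts remain. There are $O(N/\ln N)=o(\nu)$ reserved segments and $o(N)$ nodes outside the segments, so w.h.p. we discard $o(N)$ shortcuts. Next, while some segment contains between $1$ and $2L-1$ remaining ends, discard the corresponding shortcuts. This removes at most $2L\nu=o(N)$ more.

Call the surviving ends *ports*, and from now on let $M_I$ count ports. Then (7) still holds, and each $M_I$ is zero or at least $2L$.

*The walk.* Order the ports of each segment by position, breaking ties arbitrarily. From port $i$, choose port $j$ of the same segment with probability $Q(i,j)$. Move along the segment to $j$ and cross its shortcut, arriving at another port. This step is doubly stochastic. Start one unit of mass at every port and run

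$$
T=\Big\lceil\frac{\ln N}{1.02\,\beta J}\Big\rceil
$$

steps. Each surviving shortcut receives load $2T$. By (6), each row edge receives load at most $2dT$.

*Short cycles.* A *lasso* from $v$ is a path from $v$, possibly empty, followed by a cycle. We require that it use distinct edges, consisting of at most $2T$ long shortcuts and at most $2J^2T$ row edges, and that the cycle contain a shortcut.

We count lassos under the law of Definition 1. The *pattern* of a lasso records the signed lengths of its runs along rows, the direction and the index in $\{1,\dots,q\}$ of each shortcut, and the step at which the cycle begins. For large $J$, the number of patterns is at most

$$
O(T^2)\,\big(4eq(J^2+1)\big)^{2T+1}\le N^{0.005}.
$$

For a fixed pattern, sum over the displacements of its shortcuts. Distinct shortcuts are independent, and closing the cycle determines one displacement from the others. That displacement is long, so it has probability at most $N^{-0.01}$. The expected number of lassos from $v$ is thus at most $N^{-0.005}$. W.h.p. the nodes with a lasso lie in $o(\nu)$ segments, and by (7) they hold $o(N)$ ports.

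*Good trajectories.* Call a trajectory *good* if

1. its probability, given its initial port, is at most $N^{-1/J}$;
2. it makes at most $J^2T$ traversals of row edges;
3. its initial node has no lasso made of row edges and ordinary shortcuts.

Start the walk at a uniform port, so that it remains uniform. The expected number of steps taken from the first or last $L$ ports of a segment is $O(T/w)=o(T)$. The other increments can be read from an independent sequence with law $\mu$. By the law of large numbers and Lemma 6, the first condition fails with probability $o(1)$.

The expected number of row traversals is at most $2dNT/\sum_IM_I\le3T$. So the second condition fails with probability at most $3/J^2$. The third fails with probability $o(1)$.

Since $Q$ has zero diagonal, trajectories are non-backtracking walks in $G$. Two distinct non-backtracking walks with the same endpoints have a cycle in their union. Such a cycle uses a shortcut, because the row edges inside segments form a forest. Two good trajectories with the same initial port and the same final node would therefore create a lasso from their initial node. Hence there is at most one.

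*The stage.* Let $P(I,I')$ be the mass of the good trajectories from $I$ to $I'$, divided by $\max(M_I,\bar M)$. Row sums are at most one, and column $I'$ has sum at most $M_{I'}/\bar M$. Scale down the columns whose sums exceed one. By (7), the result is a stage with loss at most $3/J^2+o(1)$.

Its entries are at most $wN^{-1/J}$, so $\|P\|^2\le\nu wN^{-1/J}\le N^{1-1/J}$. To realize it, multiply the mass of each good trajectory by at most $\lambda w/\bar M$. The load on a shortcut is then at most

$$
\frac{2T\lambda}{1.98\,q}\le\frac{1+o(1)}{0.99\cdot1.02\,J}<\frac{0.991}{J},
$$

and the bound for row edges is $d$ times as large. ∎

### D. Serving Every Pair

We now combine the two kinds of stages.

**Lemma 8.** For every $\varepsilon>0$, w.h.p. $G$ can route a demand $D_0$ with entries at most $\lambda^*/N$ and total at least $(1-\varepsilon)\lambda^*N$.

*Proof.* Take $J\ge200$ large, and condition on an $\mathcal F$ for which Lemmas 5 and 7 hold. Define

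$$
Y_1=P,\qquad Y_{j+1}=Y_jX_jP=Y_j\bar X_jP+Y_j\Delta_jP\quad(1\le j\le J).
$$

The first summand has entries $O(1/\nu)$, and hence norm $O(1)$. The matrix $Y_j$ is independent of the bijections of plan $j$, so

$$
\mathbb E\|Y_j\Delta_jP\|^2\le N^{-1/J+o(1)}\,\mathbb E\|Y_j\|^2.
$$

By induction, $\mathbb E\|Y_j\|^2\le N^{1-j/J+o(1)}$ for $j\le J$. Therefore $\|Y_J\Delta_JP\|=o(1)$ w.h.p. By the Cauchy–Schwarz inequality, the absolute values of the entries of this matrix sum to $o(\nu)$.

The last plan has $\mathcal E\equiv1$, so the entries of $Y_J\bar X_JP$ are at most $(1+o(1))/\nu$. It follows that the entrywise minimum $Y=\min(Y_{J+1},1/\nu)$ is a stage with loss at most $3(J+1)/J^2+o(1)$.

Realize $Y$, and spread the starting and ending points of its walks uniformly and independently over their segments. This adds $o(1)$ to the loads of row edges. The resulting demand has entries at most $\lambda/(w\nu)\le\lambda^*/N$. Its total is at least $(1-3(J+1)/J^2-o(1))\lambda N$.

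The $J+1$ copies of $P$ use no trunks and no reserved segments, and $0.991(J+1)/J<1$. Thus every shortcut has load at most $1+o(1)$, every row edge has load at most $d+o(1)$, and no other edge is used.

For $d=2$, the same conclusion holds w.h.p. with columns in place of rows. Averaging the two flows makes all loads at most $1+o(1)$. In both dimensions, we finish by dividing by $1+o(1)$, taking $c$ close to $2\beta$ and taking $J$ large. ∎

The unserved demand is small, but it could be concentrated on a few nodes. To route it we need the following estimate, which is proved in the appendix.

**Lemma 9.** For every $K>0$ there is $\eta>0$ such that, w.h.p., $|\partial S|\ge K|S|/\ln N$ for all $S$ with $|S|\le\eta N$.

**Lemma 10.** For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds w.h.p. Every demand $D$ with row and column sums at most $\lambda^*$ and total at most $\varepsilon\lambda^*N$ can be routed with load at most $5\delta$.

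*Proof.* Take $D_0$ from Lemma 8. Call a node *bad* if its row sum in $D_0$ is below $3\lambda^*/4$, or if its row and column sums in $D$ add up to more than $\delta\lambda^*$. The set $\mathcal B$ of bad nodes has size at most $6\varepsilon N/\delta$.

We claim that all bad nodes can simultaneously send $2\lambda^*$ each to good nodes, with edge loads at most $\delta$ and with each good node receiving at most $\delta\lambda^*$. By the max-flow min-cut theorem, it suffices that

$$
2\lambda^*|S\cap\mathcal B|\le\delta|\partial S|+\delta\lambda^*|S\setminus\mathcal B|\qquad\text{for all }S\subseteq V.
$$

Apply Lemma 9 with $K=2\beta q/\delta$. If $|S|\le\eta N$, the first term on the right suffices. If $|S|>\eta N$, the second suffices once $\varepsilon$ is small.

Use this flow to move the sources and destinations of $D$ off the bad nodes. There remains a demand between good nodes in which each node sends and receives at most $2\delta\lambda^*$ in total. For good $u$ and $v$,

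$$
\sum_x\min\{D_0(u,x),D_0(v,x)\}\ge\sum_x\Big(D_0(u,x)+D_0(v,x)-\frac{\lambda^*}N\Big)\ge\frac{\lambda^*}2.
$$

Route the traffic from $u$ to $v$ through intermediate nodes $x$, in proportion to these minima. The legs joining an endpoint $u$ to an intermediate node $x$ carry at most $4\delta D_0(u,x)$ in total. Since edges are undirected, they can all be routed with load at most $4\delta$. ∎

We can now prove the main result.

**Theorem 4 (Capacity of navigable networks).** Let $d\in\{1,2\}$ and $r=d$, and fix integers $h,q\ge1$. W.h.p., each of $R_{\rm all}$, $C_{\rm all}$, $R_{\rm rand}$, $C_{\rm rand}$, $2R_{\rm worst}$ and $2C_{\rm worst}$ equals

$$
(1+o(1))\,\frac{\beta q}{\ln N},
$$

where $\beta=2$ on the ring and $\beta=4\ln2$ on the torus.

*Proof.* *Upper bounds.* Apply Lemma 1. The sum $\sum D(u,v)|u-v|$ is $(1+o(1))Ndn/4$ for all-to-all traffic. By Theorem 3, it has the same value w.h.p. for a random permutation. For translation by $\lfloor n/2\rfloor$ in every coordinate, it is $(1+o(1))Ndn/2$.

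*All-to-all traffic.* Fix $\delta\in(0,1)$, and take $\varepsilon$ from Lemma 10. Route $D_0$ by Lemma 8, and route $\lambda^*/N-D_0$ by Lemma 10. This gives $R_{\rm all}\ge\lambda_1$, where $\lambda_1=\lambda^*/(1+5\delta)$.

*Worst permutation.* Send the traffic of every source through a uniform intermediate node. Each of the two phases is an all-to-all demand, so $R_{\rm worst}\ge R_{\rm all}/2$.

*Random permutation.* Fix an all-to-all routing of rate $\lambda_1$ on simple paths. Let $\phi_{uv}(e)\in[0,1]$ be the fraction of the traffic from $u$ to $v$ that uses $e$. Route the permutation $\sigma$ at rate $\lambda_1$ with the same path distributions.

The load of $e$ is $\lambda_1X_e$, where $X_e=\sum_u\phi_{u\sigma(u)}(e)$ has mean at most $1/\lambda_1$. For $t\ge\delta/\lambda_1$, Theorem 3 gives $\Pr(X_e\ge1/\lambda_1+t)\le2e^{-\delta t/6}$. Since $1/\lambda_1$ has order $\ln N$,

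$$
\mathbb E(\lambda_1X_e-1-\delta)_+=N^{-\Omega(1)}.
$$

There are $O(N)$ edges, so w.h.p. the total load in excess of $1+\delta$ is $o(\lambda^*N)$. Remove flow from the overloaded edges, one edge at a time. The demand removed is at most this total excess, and Lemma 10 reroutes it. Hence $R_{\rm rand}\ge\lambda_1/(1+6\delta)$.

Since $\delta$ is arbitrary and $R\le C$, the theorem follows. ∎

**Remark 1.** Suppose that parallel shortcuts are merged into one unit edge, so that the graph is simple as in [1]. The upper bounds are unaffected. In Lemma 8, the only shortcuts with load that is not $o(1)$ are trunks and long shortcuts. In expectation, $O(N^{0.99})$ of these have a parallel copy, and the flow through them can be discarded. Multiplicities are at most $2q$, which Lemma 9 absorbs into $K$. So Theorem 4 holds for the merged graph as well.

### E. Expansion and Wire Length

**Corollary 1.** Under the assumptions of Theorem 4, w.h.p.,

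$$
\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|}=(1+o(1))\lambda^*.
$$

*Proof.* Theorem 1 gives $|\partial S|\ge2C_{\rm all}|S|(N-|S|)/N\ge C_{\rm all}|S|$. Conversely, the sets used in Lemma 1 have size $(1-o(1))N/2$ and average boundary $2W/(dn)$. Now apply (2). ∎

**Corollary 2.** Fix $d\in\{1,2\}$, integers $h,q\ge1$ and $r\ge0$. The following hold w.h.p.

(a) If $r=d$, every network on $V$ whose wire length is at most that of $G$ has all-to-all coding capacity at most $(1+o(1))R_{\rm all}(G)$.

(b) If $r>d$, then $C_{\rm all}=N^{-\Omega(1)}$.

(c) If $r<d$, then $R_{\rm all}=O(1/\ln N)$, while the wire length exceeds (2) by a factor $\Theta(\ln N)$.

*Proof.* Part (a) follows from Lemma 1 and Theorem 4.

If $r>d$, then $s=\Theta(1)$ and $\mathbb E|Z|=O(n^{d+1-r}+\ln n)$. Markov's inequality and Lemma 1 give (b).

If $r<d$, then $\mathbb E|Z|=\Theta(n)$, so $W=\Theta(nN)$ w.h.p. Let $\Gamma$ be the lattice degree plus $2q$. The expected number of paths with $t$ edges from a node is at most $\Gamma^t$. Hence w.h.p. all but $o(N^2)$ pairs are at graph distance at least $\ln N/(2\ln\Gamma)$. There are $O(N)$ edges, which gives (c). ∎

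## V. Concluding Remarks

On the navigable ring and torus, and for the three traffic patterns considered, the capacity-attaining code sought in [1] can be taken to be plain routing, up to a factor $1+o(1)$. The capacity is proportional to the number of shortcuts and does not depend on the lattice range.

Corollary 2 gives a partial answer to the other question of [1]. Kleinberg's exponent was singled out by the needs of local search. It is also the only exponent at which routing both achieves throughput of order $1/\ln N$ and meets the wire bound.

Three problems remain open. First, our flows are computed from the whole graph. Greedy paths are longer than shortest paths by a factor of order $\log N$ [14], and for directed shortcuts the path lengths achievable by local search depend on the dimension [24]. We do not know how much of the capacity a decentralized search can attain. Second, our constants do not cover the square grid with boundary or dimensions above two. Third, for $r<d$ the wire bound is of constant order while routing achieves only $O(1/\ln N)$, and we do not know whether coding helps there.

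## Appendix: Proof of the Expansion of Small Sets

*Proof of Lemma 9.* Let $\ell=\lfloor\ln N/(4K)\rfloor$, and partition each row into *cells* of $\ell$ or $\ell+1$ consecutive nodes. Suppose that $S$ violates the lemma and meets $b\ge1$ cells, whose union is $\Lambda$. Then

$$
|\partial S|<\frac{Kb(\ell+1)}{\ln N}\le\frac b3.
$$

A cell that $S$ meets but does not contain has an internal edge in $\partial S$. So $S$ contains more than $2b/3$ cells, which we call *full*. It follows that $b\ell\le\frac32\eta N$. Also $|\Lambda|\le2b\ell$, and fewer than $b/3$ shortcuts with tails in full cells have heads outside $\Lambda$.

Let $y(u)=\Pr(u+Z\in\Lambda)$, with $\Lambda$ regarded as fixed. Call a cell *loose* if $y\le\theta$ throughout it, where $\theta>0$ will depend only on $K$. Put $a=\lceil b/3\rceil$. There are either $a$ full cells that are loose or $a$ full cells that are not. In either case, consider the $a\ell$ first shortcuts of the first $\ell$ nodes of those cells. We show that w.h.p. neither configuration exists.

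*Loose cells.* There are at most $(2N)^b$ choices for $\Lambda$ and the $a$ cells. At least half of the $a\ell$ shortcuts must land in $\Lambda$. For a fixed choice, this has probability at most

$$
2^{a\ell}\theta^{a\ell/2}\le(4\theta)^{b\ell/6}\le N^{-2b},
$$

provided that $\theta$ is small enough. The union bound, summed over $b\ge1$, tends to zero.

*Cells that are not loose.* Fix a partition of each row into *groups* of between $\ln N$ and $3\ln N$ consecutive cells. By (P3), $y\ge\theta/2$ throughout any group that contains a cell that is not loose.

Since $\sum_uy(u)=|\Lambda|\le2b\ell$, these groups contain at most $4b/\theta$ cells in total. There are therefore at most $4b/(\theta\ln N)$ such groups, and in particular $b\ge(\theta/4)\ln N$. For a given $b$, the number of possibilities for the $a$ cells, over all $\Lambda$, is at most

$$
N^{4b/(\theta\ln N)}\,2^{4b/\theta}\le e^{8b/\theta}.
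$$

Fix one possibility. Its $a\ell$ shortcuts must hit at most $2b$ distinct cells. Reveal them one at a time. As long as at most $2b$ cells have been hit, those cells cover at most $4b\ell\le6\eta N$ nodes. By (P4), the next shortcut then hits a new cell with probability at least $\psi(6\eta)/\ln N$.

A binomial variable with $a\ell$ trials and this success probability has mean at least $b\psi(6\eta)/(15K)$. For small $\eta$ this exceeds $4b$. By the Chernoff bound, the probability of hitting at most $2b$ cells is then at most

$$
\exp\Big(-\frac{b\,\psi(6\eta)}{120K}\Big)\le e^{-9b/\theta},
$$

again for $\eta$ small enough. The union bound gives $\sum_{b\ge(\theta/4)\ln N}e^{-b/\theta}=o(1)$. ∎

## References

[1] R. A. Costa and J. Barros, "Network information flow in small-world networks," arXiv:cs/0612099, 2006.

[2] D. J. Watts and S. H. Strogatz, "Collective dynamics of 'small-world' networks," *Nature*, vol. 393, 1998.

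[3] J. Kleinberg, "The small-world phenomenon: An algorithmic perspective," in *Proc. ACM STOC*, 2000.

[4] G. S. Manku, M. Bawa, and P. Raghavan, "Symphony: Distributed hashing in a small world," in *Proc. USITS*, 2003.

[5] R. A. Costa and J. Barros, "A max-flow min-cut theorem with applications in small worlds and dual radio networks," arXiv:0809.1379, 2008.

[6] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[7] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[8] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[9] Z. Li and B. Li, "Network coding: The case of multiple unicast sessions," in *Proc. Allerton Conference*, 2004.

[10] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367, 2026. An independent counterexample by Braverman and He is reported in [11].

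[11] C. Cao, "A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks," arXiv:2612.40124, 2026.

[12] D. Aldous, C. McDiarmid, and A. Scott, "Uniform multicommodity flow through the complete graph with random edge-capacities," *Oper. Res. Lett.*, vol. 37, 2009.

[13] C. McDiarmid, A. Scott, and P. Withers, "Uniform multicommodity flow in the hypercube with random edge capacities," arXiv:1406.4433, 2014.

[14] C. Martel and V. Nguyen, "Analyzing Kleinberg's (and other) small-world models," in *Proc. ACM PODC*, 2004.

[15] A. D. Flaxman, "Expansion and lack thereof in randomly perturbed graphs," *Internet Math.*, vol. 4, 2007.

[16] M. E. Dyer, A. Galanis, L. A. Goldberg, M. Jerrum, and E. Vigoda, "Random walks on small world networks," arXiv:1707.02467, 2017.

[17] Z. Baran, J. Hermon, A. Šarković, A. Sly, and P. Sousi, "Random walk on the small-world network model in 3 or more dimensions," arXiv:2609.12056, 2026.

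[18] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combin. Probab. Comput.*, vol. 1, 1992.

[19] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[20] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. ACM STOC*, 1981.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Section 15.10.

[22] K. Onaga and O. Kakusho, "On feasibility conditions of multicommodity flows in networks," *IEEE Trans. Circuit Theory*, vol. 18, 1971. The theorem was found independently by M. Iri.

[23] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, 2007.

[24] G. Giakkoupis and N. Schabanel, "Optimal path search in small worlds: Dimension matters," in *Proc. ACM STOC*, 2011.
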